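# A Short Convergence Proof for Entropic Bundle Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic bundle algorithm minimizes a finite convex function on $\mathbb R^d$ over the closure of the zone of a Bregman function. We give a short, self-contained proof of Kabbadj's convergence theorem for it. As in that theorem, the models satisfy the usual bundle conditions and the trial points are assumed to exist in the zone. The null steps are settled at a single cluster point of consecutive trial points, by one convexity inequality at their midpoint and one at a reflected point. The proof needs no exact proximal mapping, no Lipschitz constant, no bound on subgradients and no strong convexity.

**Key words:** nonsmooth optimization, bundle method, Bregman function, null step.

**2020 Mathematics Subject Classification:** 90C25 · 49J52 · 65K10

## 1. INTRODUCTION

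We are concerned with the problem

$$(P):\quad \min\{f(x),\ x\in\mathbb R^d\},\qquad f=F+\Psi_{\bar S},$$

where $F:\mathbb R^d\to\mathbb R$ is convex and $S$ is a nonempty open convex set. A bundle method [3, 8] computes a trial point by minimizing a lower model of $f$ plus a penalty on the distance to a centre. The centre moves to the trial point if $f$ has decreased enough (a serious step). Otherwise only the model changes (a null step). In the entropic version the penalty is $\lambda_n^{-1}D$, where $\lambda_n>0$ and $D$ is the Bregman distance [1] of a function $h$:

$$D(u,y):=h(u)-h(y)-\langle\nabla h(y),u-y\rangle .$$

Kabbadj [7, Theorem 4.5] obtained the following result for a Bregman function $h$ with zone $S$, under the conditions $(A_1)$–$(A_5)$ recalled in Section 3.

- If there is a last centre, it solves $(P)$.
- Otherwise, if $\sum\lambda_n=+\infty$, the centres form a minimizing sequence. They converge to a solution if, in addition, $\{\lambda_n\}$ is bounded and a solution exists.

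His proof follows the plan of Correa and Lemaréchal [3] for $h=\frac12\|\cdot\|^2$. It shows that the null steps converge to the exact proximal point, and it reduces the serious steps to an inexact proximal algorithm. The other closely related work is Kiwiel's bundle method for generalized Bregman functions [10], which is analyzed by extending the framework of [9]. For the quadratic kernel there are also quantitative analyses [4, 5, 11], based on strong convexity of the penalty and on a subgradient bound or Hölder constant.

We prove the whole theorem from two elementary lemmas. The main simplification concerns the null steps. It suffices to examine one cluster point of the pairs $(y^k,y^{k+1})$ of consecutive trial points. The midpoint $\frac12(y^k+y^{k+1})$ eliminates the gradient of $h$ from the estimates, and the reflected point $2y^k-y^{k+1}$ eliminates the subgradient of $F$. Only values of continuous functions remain, so the passage to the limit is immediate. The one outside result we use is that a finite convex function on $\mathbb R^d$ is continuous [12, Corollary 10.1.1].

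The other ingredients are classical, and we reprove them. Lemma 2.1 is due to Chen and Teboulle [2], and the midpoint argument of Lemma 2.2 to Solodov and Svaiter [13]. The increase of the subproblem values at null steps goes back at least to [3, 8]. The telescoping and Fejér arguments for serious steps are those of [2, 3, 6, 8]. Reflection is a familiar way of bounding a convex function from below, although we have not seen it used for null steps.

Throughout the paper:

1. $\bar S$ is the closure of $S$, and $\Psi_{\bar S}$ equals $0$ on $\bar S$ and $+\infty$ elsewhere;
2. $\Gamma_0(\mathbb R^d)$ is the set of proper lower semicontinuous convex functions on $\mathbb R^d$;
3. $f^*:=\inf_{\bar S}f\in[-\infty,+\infty)$ and $X^*:=\{u\in\bar S: f(u)=f^*\}$.

## 2. PRELIMINARIES

We assume that $h:\bar S\to\mathbb R$ has the following properties.

$H_1$: $h$ is differentiable on $S$.

$H_2$: $h$ is continuous and strictly convex on $\bar S$.

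$H_3$: for all $u\in\bar S$ and $r\ge0$, the set $\{y\in S: D(u,y)\le r\}$ is bounded.

$H_4$: if $y_j\in S$ and $y_j\to u$, then $D(u,y_j)\to0$.

Every Bregman function in the sense of [7] satisfies $H_1$–$H_4$; the further axioms listed there are not needed. By convexity, $D\ge0$ on $\bar S\times S$. Expanding the definition of $D$ gives, for $u\in\bar S$ and $x,y\in S$,

$$\langle\nabla h(x)-\nabla h(y),u-y\rangle=D(u,y)+D(y,x)-D(u,x).\tag{1}$$

**Lemma 2.1.** Let $\psi:\bar S\to\mathbb R$ be convex, $x\in S$ and $\lambda>0$. Suppose that $y\in S$ minimizes $\lambda\psi+D(\cdot,x)$ over $\bar S$, and put

$$\ell(u):=\psi(y)+\lambda^{-1}\langle\nabla h(x)-\nabla h(y),u-y\rangle .$$

Then, for all $u\in\bar S$, we have $\ell(u)\le\psi(u)$ and

$$\lambda\ell(u)+D(u,x)=\lambda\psi(y)+D(y,x)+D(u,y).\tag{2}$$

*Proof.* Identity (2) is a rewriting of (1). Let $u_t=y+t(u-y)$ with $0<t\le1$. Then

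$$t\lambda(\psi-\ell)(u)\ \ge\ \lambda(\psi-\ell)(u_t)\ \ge\ -D(u_t,y).$$

The first inequality holds because $\psi-\ell$ is convex and vanishes at $y$. The second follows from (2) and the minimality of $y$. By $H_1$, $D(u_t,y)=o(t)$. Divide by $t$ and let $t\downarrow0$. □

**Lemma 2.2.** Let $a_j\in\bar S$ and $b_j\in S$. If $a_j\to a$, $b_j\to b$ and $D(a_j,b_j)\to0$, then $a=b$.

*Proof.* The gradient inequality $h\big(\frac{a_j+b_j}2\big)\ge h(b_j)+\frac12\langle\nabla h(b_j),a_j-b_j\rangle$ gives

$$D(a_j,b_j)\ \ge\ h(a_j)+h(b_j)-2h\Big(\frac{a_j+b_j}2\Big).$$

By continuity, $h(a)+h(b)\le2h\big(\frac{a+b}2\big)$. Strict convexity forces $a=b$. □

## 3. MAIN RESULTS

Iteration $k$ of the method uses a centre $x\in S$, a step size $\lambda>0$ and a model $\varphi^k\in\Gamma_0(\mathbb R^d)$. We keep the assumptions of [7] and their numbering.

#### Assumptions A

$(A_1)$: $f=F+\Psi_{\bar S}$, with $F:\mathbb R^d\to\mathbb R$ convex.

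$(A_2)$: $\lambda\varphi^k+D(\cdot,x)$ has a minimizer $y^k$ over $\bar S$, and $y^k\in S$.

$(A_3)$: $\varphi^k\le f$.

$(A_4)$: $\varphi^{k+1}\ge\ell^k$, where $\ell^k(u):=\varphi^k(y^k)+\lambda^{-1}\langle\nabla h(x)-\nabla h(y^k),u-y^k\rangle$.

$(A_5)$: $\varphi^{k+1}\ge F(y^k)+\langle g^k,\cdot-y^k\rangle$ for some $g^k\in\partial F(y^k)$.

We shall use $(A_4)$ and $(A_5)$ only after null steps.

Let $v_k:=\lambda\varphi^k(y^k)+D(y^k,x)$ be the value of the subproblem. By $(A_3)$, $\varphi^k$ is finite on $\bar S$, and Lemma 2.1 gives, for all $u\in\bar S$,

$$v_k+D(u,y^k)=\lambda\ell^k(u)+D(u,x)\le\lambda f(u)+D(u,x).\tag{3}$$

Since $v_k\ge\lambda\varphi^k(y^k)$, it follows that

$$\lambda\,[\varphi^k(y^k)-f(u)]\le D(u,x)-D(u,y^k).\tag{4}$$

**Proposition 3.1.** Suppose that $(A_1)$–$(A_5)$ hold for all $k\ge k_0$ with the same $x$ and $\lambda$. Then, along some subsequence, $f(y^k)$ and $\varphi^k(y^k)$ converge to the same real number.

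*Proof.* Take $u=x$ in (3). Then take $u=y^{k+1}$ in the equality of (3) and use $(A_4)$. This gives

$$v_k+D(x,y^k)\le\lambda f(x),\qquad v_k+D(y^{k+1},y^k)\le v_{k+1}.$$

So $\{v_k\}$ is nondecreasing and bounded above. Consequently $D(y^{k+1},y^k)\to0$, and $\{D(x,y^k)\}$ is bounded. By $H_3$, $\{y^k\}$ is bounded. Choose a subsequence of indices $k$ along which both $y^k$ and $y^{k+1}$ converge. By Lemma 2.2 they have the same limit $a$.

The subgradient inequality at the reflected point reads

$$F(2y^k-y^{k+1})\ge F(y^k)-\langle g^k,y^{k+1}-y^k\rangle .$$

Together with $(A_5)$ and $(A_3)$, it gives

$$2F(y^k)-F(2y^k-y^{k+1})\ \le\ \varphi^{k+1}(y^{k+1})\ \le\ f(y^{k+1})=F(y^{k+1}).\tag{5}$$

Since $F$ is continuous, both ends of (5) tend to $F(a)$ along the subsequence. □

#### Algorithm 1: Entropic Bundle Algorithm [7]

1. Choose $m\in(0,1)$ and $x_1\in S$. Set $n=k=1$.
2. Choose $\lambda_n>0$.
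3. Compute $y^k$ from $(A_2)$ with $x=x_n$ and $\lambda=\lambda_n$, and test whether
$$(*)\qquad f(x_n)-f(y^k)\ge m\,[f(x_n)-\varphi^k(y^k)].$$
4. If the test fails (null step), increase $k$ by one and go to 3.
5. If it holds (serious step), set $x_{n+1}=y^k$, increase $n$ and $k$ by one, and go to 2.

**Theorem 3.2** ([7, Theorem 4.5]). Assume $H_1$–$H_4$ and $(A_1)$–$(A_5)$, and run Algorithm 1.

(a) If the test $(*)$ is never passed at some centre $x_n$, then $x_n$ minimizes $f$.

(b) If there are infinitely many serious steps and $\sum\lambda_n=+\infty$, then $f(x_n)\to f^*$. If, in addition, $\sup\lambda_n<+\infty$ and $X^*\ne\emptyset$, then $\{x_n\}$ converges to a point of $X^*$.

*Proof.* (a) Write $x=x_n$ and $\lambda=\lambda_n$, and let $c$ be the common limit in Proposition 3.1. Along that subsequence, the failure of $(*)$ gives $f(x)-c\le m[f(x)-c]$, that is, $f(x)\le c$. Dropping the last term of (4) and passing to the same limit, we get

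$$\lambda f(x)\le\lambda c\le\lambda f(u)+D(u,x)\qquad\text{for all }u\in\bar S.$$

Hence Lemma 2.1 applies with $\psi=f$ and $y=x$. Its minorant $\ell$ is then the constant $f(x)$, so $x$ minimizes $f$.

(b) *Step 1: the basic inequality.* Let $p_n:=\varphi^k(y^k)$, where $k$ is the serious step producing $x_{n+1}$. Taking $u=x_n$ in (4) shows that $p_n\le f(x_n)$. So $(*)$ gives

$$0\le f(x_n)-p_n\le\varepsilon_n:=\frac{f(x_n)-f(x_{n+1})}m .$$

Thus $\{f(x_n)\}$ is nonincreasing. If it tends to $-\infty$, then $f^*=-\infty$ and $X^*=\emptyset$, and we are done. Otherwise $\sum\varepsilon_n<+\infty$. Since $p_n\ge f(x_{n+1})-\varepsilon_n$, inequality (4) yields, for all $u\in\bar S$,

$$\lambda_n[f(x_{n+1})-f(u)-\varepsilon_n]\le D(u,x_n)-D(u,x_{n+1}).\tag{6}$$

*Step 2: the values.* Suppose that $f(u)<\liminf f(x_n)$ for some $u\in\bar S$. As $\varepsilon_n\to0$, the bracket in (6) eventually exceeds a positive constant. The partial sums of the left side then tend to $+\infty$, while those of the right side are at most $D(u,x_1)$. This contradiction proves that $\liminf f(x_n)=f^*$. By monotonicity, $f(x_n)\to f^*$.

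*Step 3: the centres.* Under the additional hypotheses, $r_n:=\sum_{j\ge n}\lambda_j\varepsilon_j$ is finite and tends to $0$. By (6),

$$D(u,x_n)+r_n\ \text{ is nonincreasing for every }u\in X^*.\tag{7}$$

So $\{x_n\}$ is bounded, by $H_3$. Choose a convergent subsequence along which $f(x_n)\to f^*$. Its limit $\bar x$ lies in $X^*$ by lower semicontinuity. By $H_4$, $D(\bar x,x_n)+r_n\to0$ along this subsequence, and hence along the whole sequence, by (7). Lemma 2.2, with $a_j\equiv\bar x$, shows that every cluster point of the bounded sequence $\{x_n\}$ equals $\bar x$. Therefore $x_n\to\bar x$. □

**Remark 3.3.** The following parts of the earlier arguments are no longer needed.

(i) *The exact proximal mapping.* The proof in [7] uses the existence of the exact proximal point, its membership in $S$, its stability under errors, and the convergence of $\{y^k\}$ to it (Theorem 2.4, Proposition 2.6, Lemma 4.3 and Proposition 4.2(ii) there). None of these appears above. Nor does the condition $\operatorname{Im}\nabla h=\mathbb R^d$, which enters that proof through its Proposition 2.6 and Corollary 3.7.

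(ii) *Estimates of slopes.* The proof in [7] controls the model error through local Lipschitz continuity of $F$ and boundedness of $\{g^k\}$. Inequality (5) replaces both.

(iii) *A recursion for the null steps.* For the quadratic kernel, [4, 5] already work with proximal values instead of proximal points, as we do in (a). They bound the gain $v_{k+1}-v_k$ from below by a quantitative estimate and iterate it; see also [11]. This yields rates, which we do not obtain, but it relies on strong convexity of the kernel.

(iv) *The inexact proximal theory.* The passage through $\varepsilon$-subdifferentials, a global estimate and weighted averages of the errors in [7, Section 3] is replaced by the direct use of (6).

## 4. ANALYSIS OF TWO RELATED ALGORITHMS

The other two convergence theorems of [7] follow from the same proof. Let $f\in\Gamma_0(\mathbb R^d)$ be finite at points $x_n\in S$, and suppose that (6) holds, with $\varepsilon_n\ge0$, for every $u\in\bar S$ at which $f$ is finite. Steps 2 and 3 use nothing else about the algorithm, except in the last sentence of Step 2. They therefore prove the following.

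(I) If $\sum\lambda_n=+\infty$ and $\varepsilon_n\to0$, then $\liminf f(x_n)=f^*$.

(II) If, in addition, $\sum\lambda_n\varepsilon_n<+\infty$ and $X^*\ne\emptyset$, then $\{x_n\}$ converges to a point of $X^*$.

#### Algorithm 2: Bundle algorithm with an absolute test [7]

Given tolerances $\alpha_n\ge0$, run Algorithm 1 with $(*)$ replaced by

$$(**)\qquad f(y^k)-\varphi^k(y^k)\le\alpha_{n+1}.$$

**Theorem 4.1** ([7, Theorem 4.6]). Assume $H_1$–$H_4$ and $(A_1)$–$(A_5)$. If $\alpha_{n+1}>0$, Algorithm 2 makes only finitely many null steps at $x_n$. If it generates an infinite sequence $\{x_n\}$, the following hold.

(i) If $\sum\lambda_n=+\infty$ and $\alpha_n\to0$, then $\liminf f(x_n)=f^*$.

(ii) If, in addition, $\sup\lambda_n<+\infty$, $\sum\alpha_n<+\infty$ and $X^*\ne\emptyset$, then $\{x_n\}$ converges to a point of $X^*$ and $f(x_n)\to f^*$.

*Proof.* The first claim follows from Proposition 3.1. Inequalities (4) and $(**)$ give (6) with $\varepsilon_n=\alpha_{n+1}$. Apply (I) and (II). In (ii), the convergence of the values follows from the continuity of $F$. □

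#### Algorithm 3: Inexact entropic proximal algorithm [7]

Let $f\in\Gamma_0(\mathbb R^d)$, not necessarily of the form $(A_1)$, and let $x_1\in S$ with $f(x_1)<+\infty$. Given $\lambda_n>0$, find $x_{n+1}\in S$ and $\varepsilon_n\ge0$ such that $f(x_{n+1})\le f(x_n)$ and, for all $u$,

$$f(u)\ge f(x_{n+1})+\lambda_n^{-1}\langle\nabla h(x_n)-\nabla h(x_{n+1}),u-x_{n+1}\rangle-\varepsilon_n.\tag{8}$$

**Theorem 4.2** ([7, Theorem 3.5]). Assume $H_1$–$H_4$, and let $\{x_n\}$ be an infinite sequence generated by Algorithm 3. If $\sum\lambda_n=+\infty$ and $\varepsilon_n\to0$, then $f(x_n)\to f^*$. If, in addition, $\sum\lambda_n\varepsilon_n<+\infty$ and $X^*\ne\emptyset$, then $\{x_n\}$ converges to a point of $X^*$.

*Proof.* Substituting (1) in (8) and dropping $D(x_{n+1},x_n)\ge0$ gives (6). Apply (I), (II) and the monotonicity of $\{f(x_n)\}$. □

## 5. CONCLUSION

Under $(A_1)$–$(A_5)$, the convergence theorem for the entropic bundle algorithm follows from relation (3), the midpoint inequality for $h$ and the reflection inequality for $F$. The proof also shows where each hypothesis on $h$ is used:

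(i) the convergence of the values along infinitely many serious steps, with $\sum\lambda_n=+\infty$, needs only convexity and differentiability of $h$;

(ii) the optimality of a last centre uses $H_1$–$H_3$;

(iii) $H_4$ is used only for the convergence of the centres.
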